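# SparseNet Need Not Have a Fine-Grid Limit: One Extra Grid Point Can Choose the Model

Claude

*Autonomous unpublished manuscript*

*SparseNet* fits nonconvex penalized regressions by passing warm starts from the LASSO along a grid of increasingly concave penalties. We show that the output of the basic algorithm, run exactly, need not settle as the grid is refined. Take any concave penalty family with the properties recommended for *SparseNet* whose threshold operators converge pointwise at the hard-thresholding end. There is an open set of nearly orthogonal problems on which every grid that ends close enough to hard thresholding can be steered, by one inserted point, to any of $2^{p-p_0}$ models. Here $p$ is the number of variables and $p_0$ depends only on the family. For the MC+ penalty, the grid is irrelevant when the Gram matrix has smallest eigenvalue above $1/\gamma$. This bound is sharp for every $\gamma>1$. Just below it we construct low-noise linear models in which arbitrarily fine equispaced grids return the oracle estimator and exponentially many other fits, depending on the number of grid points.

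KEY WORDS: Coordinate descent; MC+ penalty; Nonconvex optimization; Regularization surface; Variable selection; Warm starts.

## 1. INTRODUCTION

Let $\mathbf y$ be a response vector and $\mathbf X$ an $n\times p$ matrix with centered columns of unit length. Sparse estimates in the model $\mathbf y=\mathbf X\beta+\boldsymbol\epsilon$ are often obtained from the criterion

$$Q(\beta)=\tfrac12\|\mathbf y-\mathbf X\beta\|^2+\sum_{j=1}^pP_{\lambda,\gamma}(\beta_j),\tag{1}$$

where $\lambda$ sets the strength of the penalty and $\gamma$ its concavity. The *SparseNet* algorithm of Mazumder, Friedman, and Hastie (2011), henceforth MFH, first solves the LASSO ($\gamma=\infty$). It then lowers $\gamma$ along a grid toward hard thresholding ($\gamma=1$), running cyclic coordinate descent at each value from the previous solution. The result is reported as a regularization surface $\hat\beta_{\lambda,\gamma}$.

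MFH list six desirable properties for a penalty family, calibrate the MC+ penalty of Zhang (2010) to have them, and state a convergence theorem for each fixed $(\lambda,\gamma)$. The natural strengthening is a convergence theorem for the surface itself, saying that the grid ceases to matter once it is fine enough. We show that this is false, even if null sets of data are excluded.

As an illustration, take three predictors with pairwise correlations $1/2$, let $\mathbf X^T\mathbf y=(1.1,-0.65,-0.75)$, and use the uncalibrated MC+ penalty with $\lambda=1$. Fix a final value $\gamma\in(1,5/4)$ and reach it in $K$ equal steps of $1/\gamma$. Then each of

$$(19/10,\,-8/5,\,0)\qquad\text{and}\qquad(59/30,\,0,\,-26/15)\tag{2}$$

is returned for a set of $K$ of positive lower density. Both supports continue to occur when the data are slightly perturbed.

The cause is the following. At $\gamma=5/4$ the local minimum being followed disappears. If the grid overshoots this value by $\delta$, the iterates begin at a distance of order $\delta$ from the vanished minimum, and the distance grows by a factor of about $6.25$ per sweep. Their positions on reaching distance of order one depend on $\log\delta$ modulo $\log 6.25$. This quantity has no limit as $\delta\to0$.

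We make two main contributions.

1. We show that no choice of concave family with the six properties removes the effect, provided its threshold operators converge pointwise. On an open set of nearly orthogonal problems, take *any* grid that ends sufficiently near hard thresholding. One inserted point makes the algorithm select any prescribed subset of $p-p_0$ of the variables (Theorem 1). There are only $2^p$ subsets, so the count is optimal up to a constant factor.

2. For MC+ at each $\gamma>1$, we show that the convexity condition $\lambda_{\min}(\mathbf X^T\mathbf X)>1/\gamma$ cannot be replaced by any smaller eigenvalue bound (Theorem 2). Just below it, equispaced grids can return exponentially many fits. This happens in a well-specified Gaussian model, with or without calibration, with probability tending to one as the noise vanishes. One of the fits is the oracle estimator (Corollary 1).

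These results concern Algorithm 1 of MFH in exact arithmetic, with no early stopping. The designs are constructed, and the open sets may be small. We make no claim about random designs, or about the variant in MFH that compares two warm starts.

Section 2 fixes the algorithm and the penalties. Section 3 treats general families and Section 4 treats MC+. Section 5 discusses earlier work. The longer proofs are in the Appendix.

## 2. THRESHOLD OPERATORS AND GRIDS

### 2.1 The Algorithm

The algorithm sees only the *data* $G=\mathbf X^T\mathbf X$ and $b=\mathbf X^T\mathbf y$. Throughout, $G$ is positive definite with unit diagonal, and open sets are taken among such pairs $(G,b)$. Every such pair can be realized with $n=p+1$.

The LASSO solution is unique, so the runs at different $\lambda$ do not affect one another. We fix $\lambda$ and index the penalties $P_s$ by $s\in[0,1)$, with the LASSO at $s=0$. For MC+ we take $s=1/\gamma$. Each $P_s$ is continuous and nonnegative, and the minimizer

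$$S_s(z)=\arg\min_x\{\tfrac12(x-z)^2+P_s(x)\}$$

is assumed unique. A *sweep* $T_s$ performs, for $j=1,\dots,p$ in turn,

$$\beta_j\leftarrow S_s(z_j),\qquad z_j=z_j(\beta)=b_j-\sum_{k\ne j}G_{jk}\beta_k.\tag{3}$$

We call $z_j$ the *input* of variable $j$.

A *grid* is a set $\Gamma=\{0=s_0<s_1<\dots<s_K=t\}$. The output at $s_0$ is the LASSO solution. The output at $s_k$ is the limit of the sweeps $T_{s_k}$ started from the output at $s_{k-1}$.

We need not assume that the sweeps converge: any limit point, chosen by a fixed rule, may be used. Limit points exist because $Q$ is coercive. They are fixed points of $T_s$ when $S_s$ is continuous, since $T_s$ is then continuous and strictly decreases $Q$ except at its fixed points.

### 2.2 Admissible Families

Rescale so that the threshold $\lambda_H$ of the limiting hard-thresholding rule equals one. We call the family *admissible* if the following hold.

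- **(H1)** $S_s(z)$ is jointly continuous on $[0,1)\times\mathbb R$, and is odd and nondecreasing in $z$. The operator $S_0$ is soft thresholding.
- **(H2)** $0\le z-S_s(z)\le1$ for $z\ge0$.
- **(H3)** For each $\eta>0$ there is $s_\eta<1$ such that, for $s\ge s_\eta$, we have $S_s(z)=0$ when $|z|\le1-\eta$, and $|S_s(z)-z|\le\eta$ when $|z|\ge1+\eta$.
- **(H4)** Either $\sup_sS_s(1)<1$ or $\inf_sS_s(1)>0$.

The six properties in Section 4.3 of MFH are: passage from soft to hard thresholding; constant univariate degrees of freedom (*df*), computed under the null model; increasing thresholds; continuity in $z$; convexity of the univariate criterion; and continuity in $s$.

**Proposition 1.** Suppose the penalties are symmetric, are concave and nondecreasing on $[0,\infty)$, and have these six properties. Suppose also that $S_s(\lambda_H)$ has a limit as $s\to1$. Then the family is admissible. The MC+ family is admissible for every $\lambda>0$, with or without calibration.

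## 3. GRID DEPENDENCE FOR GENERAL FAMILIES

**Theorem 1.** For each admissible family there is an integer $p_0$ with the following property. Given $m\ge1$ and $\varepsilon\in(0,1)$, there are $t_0<1$ and a nonempty open set of data with $p=p_0+m$ and $\|G-I\|_2<\varepsilon$ such that the following holds.

For all data in this set, every grid $\Gamma$ ending at some $t\ge t_0$, and every subset $J$ of the last $m$ variables, there is a point $s\in(0,t)\setminus\Gamma$ for which the output on $\Gamma\cup\{s\}$ satisfies, among those $m$ variables,

$$\hat\beta_j\ge\lambda_H\quad(j\in J),\qquad\hat\beta_j=0\quad(j\notin J).$$

This holds at $s$ and at every later grid value.

Applied to grids whose mesh tends to zero, the theorem gives at least $2^{p-p_0}$ subsequential limits at $t$, any two of which are at distance at least $\lambda_H$. The grid may depend on the data, so no adaptive choice of grid is stable under refinement either. Some restriction on $t$ is necessary, because the MC+ criterion for such a design is strictly convex when $t\le1-\varepsilon$.

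The proof rests on continuity of $S_s$, a property that MFH recommend for the sake of stability. Somewhere between two grid values, one coefficient jumps from near zero to near one. By the intermediate value theorem, an inserted point can make it pause for one sweep at any level in between. The last $m$ variables read the digits of that level and retain them.

## 4. THE MC+ PENALTY

With $s=1/\gamma$ and threshold $\tau(s)$, the MC+ operator is

$$S_s(z)=\operatorname{sgn}(z)\min\left\{\frac{(|z|-\tau(s))_+}{1-s},\ |z|\right\}.\tag{4}$$

We now scale so that $\lambda=1$. The uncalibrated family has $\tau\equiv1$. We fix the final value $t\in(0,1)$, and closeness of threshold functions refers to the norm of $C^1[0,t]$.

A *regular sequence of grids* has the form

$$\Gamma_K=\{0\}\cup\{\psi(i/K):0\le i\le K\},$$

where $\psi\in C^1[0,1]$, $\psi'>0$, $\psi(1)=t$, and $0\le\psi(0)\le\lambda_{\min}(G)$. This covers equal spacing in $1/\gamma$, and equal spacing in $\log\gamma$ starting in the convex range.

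Write $\beta^A$ for the least-squares fit on the variables in $A$. We call $\beta^A$ *recurrent* if both of the following hold:

(a) Every grid ending at $t$ returns $\beta^A$ after the insertion of one suitable point.

(b) Every regular sequence of grids returns $\beta^A$ for a set of $K$ of positive lower density.

### 4.1 Folds and Their Exits

Take $\tau\equiv1$, $s_*\in(0,t)$, and $a=1/(1-s_*)$. We say that the data *fold* at $s_*$ if there is an index $q>1$ such that, with $\rho=-G_{1q}$,

$$\begin{gathered}
1<b_1<1/s_*,\qquad a\rho>1,\qquad b_q=1-a\rho(b_1-1)>-1,\\
|b_j-G_{j1}u|<1\quad\text{for }j\notin\{1,q\},\ \ b_1-1\le u\le a(b_1-1).
\end{gathered}\tag{5}$$

Thus only variable 1 is active until $s_*$, when variable $q$ enters and destabilizes it. Let $e_q$ be the $q$th coordinate vector. A fit $\beta^A$ is an *exit* of the fold if

$$|\beta^A_j|>1/s_*\quad(j\in A),\qquad|z_j(\beta^A)|<1\quad(j\notin A),\tag{6}$$

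and there are arbitrarily small $x>0$ with $T_{s_*}^k(xe_q)\to\beta^A$ as $k\to\infty$.

**Lemma 1.** If $\beta^A$ is an exit of a fold, then the least-squares fit on $A$ is recurrent for all sufficiently close data and all $\tau$ sufficiently close to $1$.

### 4.2 Three Variables

In the example of Section 1, write $\beta=(u,-w,-v)$. After these sign changes the inputs are

$$z_u=1.1+\tfrac12(w+v),\qquad z_w=0.65+\tfrac12(u-v),\qquad z_v=0.75+\tfrac12(u-w).$$

Condition (5) holds with $s_*=4/5$, $a=5$, and $q=3$. If $w=0$ and $0\le v\le0.13$, a sweep at $s_*$ keeps $w=0$ and multiplies $v$ by $6.25$. Hence both $v=0.3$ and $v=0.8125$ are reached, with $w=0$, from arbitrarily small starts. The next two values of $(u,w,v)$ are as follows.

| Start | First sweep | Second sweep |
|---|---|---|
| $v=0.3$ | $(1.25,\ 0.625,\ 0.3125)$ | $(1.56875,\ 1.278125,\ 0)$ |
| $v=0.8125$ | $(1.50625,\ 0,\ 1.503125)$ | $(1.8515625,\ 0,\ 1.67578125)$ |

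In the first case, later sweeps send $w$ to $1.2+w/4$ and have $z_v=0.7+w/8\le0.9$. In the second, they send $v$ to $1.3+v/4$ and have $z_w=1.2-v/4<0.9$. The limits are the two fits in (2), and both satisfy (6). Lemma 1 now gives the claims made in Section 1.

### 4.3 The Convexity Bound Is Sharp

If $\lambda_{\min}(G)>t=1/\gamma$, the final criterion is strictly convex (Zhang 2010). Every grid then returns its unique minimizer.

**Theorem 2.** Let $0<\kappa<t=1/\gamma<1$. There is $C=C(t,\kappa)$ such that for every $m\ge1$ one can find:

- a Gram matrix $G$ of order $p\le Cm$ with $\lambda_{\min}(G)>\kappa$;
- a vector $\beta^0$ with support $A^0$, whose nonzero entries exceed $\gamma$;
- $m$ disjoint pairs of variables in $A^0$,

with the following property. For all data sufficiently close to $(G,G\beta^0)$ and all $\tau$ sufficiently close to $1$, the least-squares fit on each of the $2^m$ sets obtained by deleting some of these pairs from $A^0$ is recurrent.

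**Corollary 1.** Let $\mathbf X^T\mathbf X=G$ and $\beta^0$ be as in Theorem 2, and let $\mathbf y\sim N(\mathbf X\beta^0,\sigma^2I)$. Use MC+ with $\lambda=1$, either uncalibrated or calibrated at noise level $\sigma$. With probability tending to one as $\sigma\to0$, all $2^m$ fits are recurrent.

Deleting no pair gives the oracle estimator, for which $\|\mathbf X(\hat\beta-\beta^0)\|^2=O_P(\sigma^2)$. Deleting every pair gives an error of at least $2m\kappa\gamma^2$. Both occur for the same data and the same $(\lambda,\gamma)$, on arbitrarily fine equispaced grids.

**Remark 1.** Theorem 1 covers every calibration level, but only $\gamma$ near one. Corollary 1 covers every $\gamma>1$, but only large $\lambda/\sigma$. We have not determined the sharp eigenvalue bound for the calibrated family at an arbitrary fixed $\lambda/\sigma$.

## 5. OTHER WORK ON PATHWISE OPTIMIZATION

Convergence results for coordinate descent, such as those of MFH and Xu and Yin (2013), concern a fixed penalty. They do not identify the limit reached. Breheny and Huang (2011) associate stable paths with convexity and give a local diagnostic for it. Wang, Liu, and Zhang (2014) and Zhao, Liu, and Zhang (2018) prove statistical guarantees for related pathwise algorithms under sparse eigenvalue conditions in which curvature dominates concavity. Theorem 2 shows what can happen to *SparseNet* when this domination fails by an arbitrarily small margin.

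Earlier negative results address different questions. Zhang, Wainwright, and Jordan (2017) construct poor local minima for separable penalties, and show that certain randomly initialized descent methods reach them. Mairal and Yu (2012) construct LASSO paths with exponentially many segments, but with a single solution at each $\lambda$. Here the data, the initialization, and the final tuning parameters are all fixed, and only the discretization varies.

The closest precedent that we know for the mechanism is the indeterminate saddle-node bifurcation of Thompson and Soliman (1991). Breban, Nusse, and Ott (2003) show that when a parameter drifts through such a bifurcation on a fractal basin boundary, the final attractor can depend sensitively on the drift rate. That idea underlies Lemma 1, although here the dynamics is a descent method and is run to equilibrium at each parameter value. The decoder in Theorem 1 adapts the analog-to-digital network of Tank and Hopfield (1986). The decoder in Theorem 2 uses the repeated folding familiar from ReLU networks (Telgarsky 2016). We know of no earlier result in which one added grid point steers a pathwise regression algorithm among exponentially many models.

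## APPENDIX A

### A.1 Proof of Proposition 1

Separate continuity and monotonicity in $z$ imply joint continuity, so (H1) holds. Let $\tau(s)$ be the largest input mapped to zero. The thresholds increase, and $S_s(z)\to z$ for $z>1$, so $\tau(s)\le1$.

Since $P_s$ is concave and $P_s(x)+x^2/2$ is convex on $(0,\infty)$, the penalty is differentiable there. For $z>\tau(s)$, the shrinkage $z-S_s(z)=P_s'(S_s(z))$ is nonnegative and nonincreasing. It tends to $\tau(s)$ as $z\downarrow\tau(s)$. This gives (H2) and $S_s(z)\ge z-\tau(s)$. As $S_s(z)\to0$ for $0\le z<1$, we get $\tau(s)\to1$. The shrinkage on $[1+\eta,\infty)$ is largest at $1+\eta$, where it tends to zero. This gives (H3).

Let $H$ denote hard thresholding. The null *df* is proportional to $E[ZS_s(Z)]$, with $Z$ a centered normal variable. By constancy and dominated convergence,

$$E[Z\{S_s(Z)-H(Z)\}]=0.\tag{A.1}$$

If $S_s(1)=1$, then $S_s\ge H$ on $[0,\infty)$, strictly just below $1$. If $S_s(1)=0$, then $S_s\le H$ there, strictly just above $1$. Both cases contradict (A.1). Thus $h(s)=S_s(1)$ is continuous, takes values in $(0,1)$, and has a limit as $s\to1$. This implies (H4).

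For uncalibrated MC+, (H1)–(H3) are immediate and $h\equiv0$. Calibrated MC+ has the six properties (MFH, Section 5), so it remains to find the limit of $h$. On the positive axis, $S_s-H$ is supported on $[\tau(s),\tau(s)/s]$, which shrinks to $\{1\}$. Its positive and negative parts are triangles with areas

$$\tfrac12(1-s)h^2\qquad\text{and}\qquad\tfrac1{2s}(1-s)(1-h)^2.$$

By (A.1) their ratio tends to one, so $h(s)\to1/2$. ∎

### A.2 Proof of Theorem 1

**Constants.** Put $D_s(x)=S_s(1+x)$ if the first alternative of (H4) holds, and $D_s(x)=1-S_s(1-x)$ otherwise. Then $D_s$ is nondecreasing, and $D_s(0)\le\theta$ for all $s$ and some $\theta\in[0,1)$. For $|x|\le1$,

$$0\le S_s(1+x)\le1+|x|,\qquad-|x|\le D_s(x)\le1+|x|.\tag{A.2}$$

If also $s\ge s_\eta$, then

$$S_s(1+x)=0\ \text{ for }x\le-\eta,\qquad S_s(1+x)\ge1\text{ and }D_s(x)\ge1\ \text{ for }x\ge\eta.\tag{A.3}$$

Set $d=(1-\theta)/5$, $N=\lceil1/d\rceil$, and $p_0=2N+4$. Take $\rho>0$ small in terms of $m,d,\varepsilon$. Constants in $O(\cdot)$ depend only on $m$ and $d$. Put

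$$\alpha=\rho^2,\qquad\omega_j=\alpha8^{-j},\qquad\eta=\rho^5.$$

By uniform continuity, choose $c\in(0,\eta]$ with $D_s(2c)\le\theta+d$ for all $s\le s_\eta$. Choose $t_0<1$ larger than both $s_\eta$ and $s_{c/2}$.

**The data.** The variables, in update order, are

$$f,\ u,\ v,\ w,\ g_1,\dots,g_{2N},\ \xi_1,\dots,\xi_m.$$

With the second definition of $D_s$, the symbol $u$ stands for one minus the regression coefficient. Let

$$r=3-f-\alpha v+\tfrac\alpha2w-\sum_j\omega_j\xi_j,$$

always evaluated at the current state. The updates are $f\leftarrow S_s(f+r)$ and

$$\begin{aligned}
u&\leftarrow D_s(x_u),&x_u&=c+\rho(v+w)-\tfrac\rho N\textstyle\sum_ig_i,\\
v&\leftarrow S_s(1+x_v),&x_v&=\rho(u-\theta-3d)+\alpha(r+\alpha v),\\
w&\leftarrow S_s(1+x_w),&x_w&=\rho(u-\theta-4d)-\tfrac\alpha2(r-\tfrac\alpha2w),\\
g_i&\leftarrow S_s(1+x_g),&x_g&=-\rho(d/2+u/N),\\
\xi_j&\leftarrow S_s(1+x_j),&x_j&=\omega_j(r+\omega_j\xi_j-\omega_j/2).
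\end{aligned}$$

Each input is affine and free of its own variable, and the cross-coefficients are symmetric. So these are the updates (3) for data with $G=I+O(\rho)$.

Let $B$ be the box with $f\in[0,4]$, $u\in[-1,2]$, and all other variables in $[0,2]$. Our open set consists of the data with $\|G-I\|_2<\varepsilon$ whose inputs differ from those above by less than $c/2$ on $B$. From now on the $x$'s include this error, while $r$ keeps its displayed definition.

On $B$ every $x$ is $O(\rho)$, and $f+r=3+O(\alpha)$. By (A.2), $B$ is invariant. After its update, $u$ lies in $[-O(\rho),1+O(\rho)]$, and each later variable lies in $[0,1+O(\rho)]$.

**Step 1: the range $s\le s_\eta$.** Let $R$ be the compact subset of $B$ on which $\max(v,w)\le\min_ig_i$. A sweep from $R$ has $x_u\le2c$, so $u\le\theta+d$. Then

$$x_v,\,x_w\le-2d\rho+O(\rho^2)<-\tfrac32d\rho-\eta\le x_g.$$

By monotonicity of $S_s$, the sweep ends in $R$. In particular, $R$ contains a fixed point of $T_0$, which must be the LASSO solution. So all outputs at grid values up to $s_\eta$ lie in $R$. By (A.3), a sweep from $R$ at $s=s_\eta$ ends with $v=0$.

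**Step 2: the range $s\ge s_\eta$.** Here $x_g\le-d\rho/2+O(\rho^2)$, so every sweep sets all $g_i$ to zero. Suppose a sweep in this range ends with $v\ge\rho$. The next sweep has $x_u\ge\rho^2\ge\eta$, so $u\ge1$. It then has $x_v,x_w\ge d\rho-O(\rho^2)$, so $v,w\ge1$. By induction,

$$u,v,w\in[1,1+O(\rho)]\quad\text{in every later sweep.}\tag{A.4}$$

At $s=t\ge t_0$, the second sweep has $x_u\ge c/2$, whatever the start in $B$. Hence $u\ge1$ and $v\ge1$ in that sweep.

**Step 3: the inserted point.** Run the algorithm on $\Gamma$. Let $s_k$ be the first grid value above $s_\eta$ at which some sweep ends with $v\ge\rho$. It exists by Step 2. Let $V_\nu(s)$ be the value of $v$ after $\nu$ sweeps $T_s$ from the output at $s_{k-1}$. This is continuous in $s$. By (A.4), we can fix $\nu\ge2$ with $V_\nu(s_k)\ge1$.

Let $s'=\max(s_{k-1},s_\eta)$. If $s_{k-1}\le s_\eta$, Step 1 gives $V_\nu(s')=0$. Otherwise the starting vector is a fixed point of $T_{s'}$ with $v\le\rho$, so $V_\nu(s')\le\rho$. In either case there is $s\in(s',s_k)$ with

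$$V_\nu(s)=v_J:=\tfrac12+\sum_{j\in J}8^{-j}\in[\tfrac12,\tfrac9{14}].$$

Insert this $s$. By (H3), every update of $f$ from here on leaves $r=O(\eta)$.

**Step 4: sweep $\nu$ erases the $\xi_j$.** Sweep $\nu-1$ ends with $v<\rho$, since otherwise (A.4) would give $v_J\ge1$. In sweep $\nu$, the new value $v_J\in(0,1)$ forces $|x_v|<\eta$. Thus $u=\theta+3d+O(\rho)$, so $x_w=-d\rho+O(\rho^2)$ and $w$ is set to zero.

The update of $v$ lowers $r$ by at least $\alpha(1/2-\rho)$, and the update of $w$ does not raise it. When $\xi_j$ is reached, therefore,

$$r+\omega_j\xi_j\le O(\eta)-\alpha(\tfrac12-\rho)+2\sum_i\omega_i<0,$$

because $\sum_i\omega_i<\alpha/7$. Since $\omega_j^2\ge64^{-m}\rho^4$, we get $x_j\le-\omega_j^2/2+c/2\le-\eta$. So the sweep ends with every $\xi_j=0$.

**Step 5: sweep $\nu+1$ selects $J$.** By (A.4), $v$ moves from $v_J$ to $1+O(\rho)$, and $w$ moves from $0$ to $1+O(\rho)$. After these updates,

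$$r=-\alpha(1-v_J)+\tfrac\alpha2+O(\rho^3)=\sum_{i\in J}\omega_i+O(\rho^3).$$

We claim that $r=\sum_{i\in J,\,i\ge j}\omega_i+O(\rho^3)$ when $\xi_j$ is reached. Assume this for $j$. If $j\in J$, the sum is at least $\omega_j$, so $x_j\ge\eta$ and $\xi_j$ moves into $[1,1+O(\rho)]$. If $j\notin J$, the sum is at most $\omega_j/7$, so $x_j\le-\eta$ and $\xi_j$ stays zero. In both cases the claim follows for $j+1$.

**Step 6: the selection persists.** Consider any later sweep, at this or a larger grid value. Suppose it starts with $v$, $w$, and the $\xi_j$ for $j\in J$ in the interval $[1,1+O(\rho)]$ given by (A.2), and with the other $\xi_j$ and all $g_i$ zero. After the update of $f$, the updates of $v$ and $w$ change $r$ by $O(\rho^3)$. By induction on $j$, when $\xi_j$ is reached,

$$r+\omega_j\xi_j=\omega_j\mathbf 1(j\in J)+O(\rho^3).$$

So $x_j\ge\eta$ for $j\in J$, and $x_j\le-\eta$ otherwise. The starting conditions are thus preserved. They define a closed set, so they also pass to limit points. ∎

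### A.3 Proof of Lemma 1

All estimates below hold uniformly on a sufficiently small neighborhood of the reference data and of $\tau\equiv1$. For data in this neighborhood, put $\rho=-G_{1q}$ and

$$a_s=\frac1{1-s},\qquad u(s)=a_s\{b_1-\tau(s)\},\qquad E(s)=b_q+\rho u(s)-\tau(s).$$

At the reference data, $E$ has positive derivative and vanishes at $s_*$. So in general $E$ has a unique zero $\tilde s$, which is near $s_*$, and $E'(\tilde s)>0$.

**Before the fold.** By (5), for $s\le\tilde s$ a sweep takes any multiple of $e_1$ to $u(s)e_1$. In particular, $u(0)e_1$ is the LASSO solution. Hence the algorithm arrives at the first grid value $s=\tilde s+\delta>\tilde s$ with a multiple of $e_1$.

**Leaving the fold.** There is $x_0>0$ such that the following holds for small $\delta$. A sweep from a vector supported on $\{1,q\}$, with $\beta_q=v\in[0,x_0]$, keeps the other coordinates zero and gives

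$$\beta_1=u(s)+a_s\rho v,\qquad\beta_q=\mu_sv+a_sE(s),\qquad\mu_s=(a_s\rho)^2>1.$$

After $k$ sweeps, therefore,

$$\beta_q=a_sE(s)\frac{\mu_s^k-1}{\mu_s-1},\tag{A.5}$$

provided this is at most $x_0$. Write $\mu=\mu_{\tilde s}$ and take $\delta=\zeta\mu^{-k}$. Then $(\mu_s/\mu)^k\to1$ as $k\to\infty$. So (A.5) tends to $C_0\zeta$, where $C_0=a_{\tilde s}E'(\tilde s)/(\mu-1)>0$. The convergence is uniform for $\zeta$ in compact subsets of $(0,\infty)$.

**Capture.** By (6), there is a ball about the reference $\beta^A$ on which $S_s(z_j)=z_j$ for $j\in A$ and $S_s(z_j)=0$ for $j\notin A$, for all $s\in[\tilde s,t]$. Start in a sufficiently small concentric ball $U$. The first sweep stays near $\beta^A$ and zeroes the coordinates outside $A$. Later updates are Gauss–Seidel steps for least squares on $A$. They do not increase the $G$-norm distance to that fit, so they remain in the larger ball and converge to it. Later grid values leave the fit unchanged.

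By the definition of an exit, there are $x\in(0,x_0)$ and $\nu$ with $T_{s_*}^\nu(xe_q)$ in the interior of $U$ for the reference data. By continuity, the same holds for nearby data, $\tau$, and $s$, and for all starting values in an open interval $I\subset(0,x_0)$ about $x$. The first coordinate of the start is irrelevant, since it is overwritten.

Choose $0<\zeta_1<\zeta_2$ with $C_0[\zeta_1,\zeta_2]\subset I$. We have shown that the algorithm returns the fit on $A$ whenever

$$\delta\in\mu^{-k}[\zeta_1,\zeta_2]\quad\text{for a sufficiently large }k.\tag{A.6}$$

For any grid, a large $k$ places $\tilde s+\zeta_1\mu^{-k}$ before the first grid value above $\tilde s$. This proves (a).

**Regular grids.** We have $\psi(0)\le\lambda_{\min}(G)\le1-\rho<\tilde s$, so $\vartheta=\psi^{-1}(\tilde s)$ lies in $(0,1)$. With braces denoting fractional parts, the overshoot $\delta_K$ of $\Gamma_K$ satisfies

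$$K\delta_K=\psi'(\vartheta)(1-\{K\vartheta\})+o(1).$$

Choose $\zeta_1<\zeta_1'<\zeta_2'<\zeta_2$, and $\chi>0$ with $(1-\chi)\zeta_1'>\zeta_1$. For large $k$, (A.6) holds whenever

$$K\in\mu^k\psi'(\vartheta)\,[1/\zeta_2',\,1/\zeta_1']\qquad\text{and}\qquad\{K\vartheta\}\le\chi.$$

The integers satisfying the second condition have bounded gaps, whether $\vartheta$ is rational or irrational. So the $k$th interval contains at least a constant multiple of $\mu^k$ of them. This proves (b). ∎

### A.4 Proof of Theorem 2

Fix $s_*\in(\kappa,t)$ and $\rho\in(1-s_*,1-\kappa)$. Put $a=1/(1-s_*)$, $\gamma_*=1/s_*$, and $S=S_{s_*}$ with $\tau\equiv1$. Then $a\rho>1$ and $1/(1-\rho)>\gamma_*>\gamma$. By Lemma 1, it suffices to construct a fold with the required $2^m$ exits.

**Step 1: the unstable pair.** For small $c\in(0,1/4)$, put $d=a\rho c$ and

$$F(v)=S\bigl(1-d+\rho S(1+c+\rho v)\bigr),\qquad v\ge0.$$

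This map is concave and strictly increasing, with $F(0)=0$, initial slope $(a\rho)^2>1$, and final slope $\rho^2<1$. It has a unique positive fixed point, to which all positive orbits converge monotonically.

The solution of $u=1+c+\rho v$, $v=1-d+\rho u$ has both coordinates near $1/(1-\rho)$. For small $c$ they exceed $\gamma_*$, so this solution gives the fixed point. In particular $F(\gamma_*)>\gamma_*$, and we can choose $h\in(0,\gamma_*/4)$ with

$$F(\gamma_*-2h)>\gamma_*+3h.\tag{A.7}$$

With $z=1-d+\rho u$, define the affine function

$$L(u,v)=\frac{2a(z-\gamma_*)-(a+1)(v-\gamma_*)}{a-1}.$$

If $z\ge1$ and $v=S(z)$, then $L=|v-\gamma_*|$, as one checks on the two linear pieces of $S$. If $v=0$ and $c\le u\le ac$, then $L\ge\gamma_*-2ad/(a-1)$. We take $c$ small enough that this is at least $\gamma_*/2$.

**Step 2: the data.** Choose an integer $M$, at most a constant multiple of $m$, with

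$$\sqrt{(m+1)/M}<1-\rho-\kappa.$$

Then take $\epsilon>0$ small and $\eta=\epsilon^{2m+4}$. Constants in $O(\cdot)$ may depend on everything chosen before $\epsilon$. The variables, in update order, are

$$u,\ v,\ g_0,\dots,g_m,\ w_1,w_1',\dots,w_{m+M},w_{m+M}'.$$

Write $\bar g_i=g_i/\epsilon^{i+1}$ and

$$\ell_0=1-L(u,v)/h,\qquad\ell_i=\bar g_0-2\sum_{0<k<i}\bar g_k-2^{-i}\quad(1\le i\le m).$$

The inputs are

$$\begin{aligned}
z_u&=1+c+\rho v+\cdots,\\
z_v&=1-d+\rho u+\cdots,\\
z_{g_i}&=1+\epsilon^{i+1}\ell_i/a+\cdots,\\
z_{w_j}&=1-\eta+\rho w_j'+\epsilon^{m+2}g_j&&(j\le m),\\
z_{w_j}&=1-\eta+\rho w_j'+\epsilon(v-\gamma_*-h)-\textstyle\sum_i\omega_ig_i&&(j>m),\\
z_{w_j'}&=1-\eta+\rho w_j.
\end{aligned}$$

The dots stand for the terms in later variables that symmetry of $G$ requires. They are $O(\epsilon)g_0$ in $z_u$, and $O(\epsilon)g_0+\epsilon\sum_{j>m}w_j$ in $z_v$. In $z_{g_i}$, with the convention $w_0=0$, they are

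$$\sum_{k>i}O(\epsilon^{k-i})g_k+\epsilon^{m+2}w_i-\omega_i\sum_{j>m}w_j.\tag{A.8}$$

Let $A^0$ consist of all variables except the $g_i$, and let $\beta^0$ be the least-squares fit on $A^0$. This fit does not depend on the $\omega_i$. Its entries on $A^0$ exceed $\gamma_*$, and its $w_j$ entries are $1/(1-\rho)+O(\epsilon)$. Choose $\omega_i$ so that $z_{g_i}(\beta^0)=0$. Then

$$\omega_i=(1-\rho)/M+O(\epsilon),\qquad b=G\beta^0.$$

Up to $O(\epsilon)$, the matrix $G$ is a block-diagonal matrix with eigenvalues $1$ and $1\pm\rho$, plus the couplings $\omega_i$. These couplings have operator norm at most $\sqrt{(m+1)/M}$. Hence $\lambda_{\min}(G)>\kappa$. Condition (5) holds with $q=2$; for $g_0$ this uses $L\ge\gamma_*/2>2h$.

The pairs in the theorem are $(w_j,w_j')$ for $j\le m$. Fix the set $J\subseteq\{1,\dots,m\}$ of pairs to be kept.

**Step 3: encoding $J$.** Put $r_m=2^{-m-1}$. Working backward, put $r_{i-1}=2^{1-i}-r_i$ if $i\in J$, and $r_{i-1}=r_i$ otherwise. By induction, $0<r_i<2^{-i}$ and

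$$r_i=r_{i-1}-2(r_{i-1}-2^{-i})_+,\qquad r_{i-1}>2^{-i}\iff i\in J.\tag{A.9}$$

Let $\bar v=\gamma_*+h(1-r_0)$. By (A.7), its successive preimages under $F$ lie below $\gamma_*-2h$ and tend to zero. Start the sweeps at $xe_2$, where $x$ is any of these preimages. Until $v$ reaches $\bar v$ we have $\ell_0\le-1$, and all variables after $v$ stay zero.

In the sweep that produces $\bar v$, the dotted terms vanish. The inputs of the $g_i$ are $1+O(\epsilon)$, so $\bar g_i=(\ell_i)_+$. This gives $\bar g_0=r_0$ and, by (A.9),

$$\bar g_i=(r_{i-1}-2^{-i})_+\qquad(1\le i\le m).$$

For $j\in J$, the sweep therefore ends with $w_j$ and $w_j'$ at least a positive constant times $\epsilon^{2m+3}$. All other pairs remain zero.

**Step 4: later sweeps.** Let $B=3/\{2(1-\rho)\}$. We show by induction that every later sweep keeps all coordinates in $[0,B]$, and ends with $v\ge\gamma_*+2h$ and all $g_i=0$.

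The dotted terms in $z_u$ and $z_v$ are $O(\epsilon)$. So (A.7) gives the bound on $v$, and also

$$\ell_0=1-|v-\gamma_*|/h+O(\epsilon)\le-1+O(\epsilon).$$

The previous values of $g_k$ are $O(\epsilon^{k+1})$, so (A.8) is at most $O(\epsilon^{i+2})$. It is at least $-3/2-O(\epsilon)$, because $w_j\le B$. Once the earlier $g$'s have been set to zero, $\ell_i=-2^{-i}$ for $i\ge1$. Successively for $i=0,\dots,m$, then,

$$-\tfrac12-O(\epsilon)\le z_{g_i}\le1-2^{-i-1}\epsilon^{i+1}/a,\tag{A.10}$$

and $g_i$ is set to zero. All other inputs are positive and at most $1+c+\rho B+O(\epsilon)\le B$. This completes the induction.

**Step 5: the limit.** A pair with $j\le m$ and $j\notin J$ has both inputs equal to $1-\eta$, and stays zero.

For every other pair, the successive updates are bounded below by iterates of $\phi(x)=S(1-\eta+\rho x)$. The positive fixed points of $\phi$ are

$$\frac{a\eta}{a\rho-1}\qquad\text{and}\qquad\frac{1-\eta}{1-\rho}>\gamma_*.$$

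Every orbit that starts above the first converges to the second. Pairs in $J$ start above the first by Step 3. Pairs with $j>m$ do so one sweep later, when $w_j\ge a(\epsilon h-\eta)$. Likewise, once the $g_i$ vanish, $(u,v)$ is bounded below by an orbit of the isolated pair in Step 1.

Let $A$ be $A^0$ with the pairs $j\in\{1,\dots,m\}\setminus J$ deleted. Each coordinate in $A$ has lower limit above $\gamma_*$, and the others are zero. So the sweeps are eventually Gauss–Seidel steps for least squares on $A$, and they converge to $\beta^A$. These lower bounds, the inputs $1-\eta$, and (A.10) give (6). Thus $\beta^A$ is an exit for each $J$. Apply Lemma 1 and intersect the $2^m$ neighborhoods. ∎

### A.5 Proof of Corollary 1

As $\sigma\to0$, $b\to G\beta^0$ in probability. It remains to show that the calibrated threshold tends to $1$ in $C^1[0,t]$.

Write it as $\tau(s)=\sigma\nu(s)$, and let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. The calibration equation (29) of MFH reads

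$$\bar\Phi(\nu)-s\bar\Phi(\nu/s)=(1-s)\bar\Phi(1/\sigma).$$

It implies $\nu\ge1/\sigma$ and $\bar\Phi(1/\sigma)\le\bar\Phi(\nu)/(1-t)$ for $s\le t$. Implicit differentiation gives

$$\nu'(s)=\frac{\bar\Phi(1/\sigma)-\bar\Phi(\nu/s)-(\nu/s)\varphi(\nu/s)}{\varphi(\nu)-\varphi(\nu/s)},$$

where the terms in $\nu/s$ are read as zero at $s=0$. Uniformly for $s\le t$, the denominator is $(1+o(1))\varphi(\nu)$. The numerator is $o(\varphi(\nu))$, because $\bar\Phi(\nu)\le\varphi(\nu)/\nu$ and $t<1$. Hence $\tau'\to0$ uniformly, while $\tau(0)=1$. Theorem 2 applies. ∎
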